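# THE CONTINUOUS GOLD-MINING PROCESS WITH ANY NUMBER OF MINES AND CHOICES

Claude

*Autonomous unpublished manuscript*

**Summary.** Bellman and Lehman solved the continuous gold-mining process for two mines and at most three choices. We allow any number of mines and any finite number of choices, each of which may work several mines. For every twice continuously differentiable utility with positive derivative, an optimal policy passes through only finitely many analytic phases in any bounded time. For linear utility and infinite time, the total number of phases is finite whenever an associated matrix game has a unique solution. In that setting we also solve the two-mine problem for any number of choices, and determine exactly when the Bellman–Lehman ratio rule is optimal.

## §1. Introduction.

This paper is concerned with the system

$$\frac{dx_j}{dt}=-x_j\sum_{i=1}^m\phi_i r_{ij}\quad(1\le j\le n),\qquad \frac{ds}{dt}=\sum_{i=1}^m\phi_iq_i,\qquad x(0)=x^0,\ s(0)=0, \tag{1.1}$$

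and with the problem of choosing functions $\phi_i(t)\ge0$, $\sum\phi_i=1$, to maximize

$$J=\int_0^Te^{-s}u'(R)\,\frac{dR}{dt}\,dt,\qquad R=\sum_j(x_j^0-x_j). \tag{1.2}$$

There are $n$ mines, the $j$th holding an amount $x_j$ of gold, and one machine which can be operated in $m$ ways. Choice $i$ depletes mine $j$ at the proportional rate $r_{ij}$, and exposes the machine to breakdown at the rate $q_i$. Thus $e^{-s}$ is the probability of survival, and $J+u(0)$ is the expected utility of the gold obtained before breakdown or time $T$.

The problem is due to Bellman and Lehman [1]; see also [2, Chapters II and VIII]. When each choice works its own mine, their *ratio rule* is optimal: use a choice for which

$$D_i(x)=\frac1{q_i}\sum_jr_{ij}x_j \tag{1.3}$$

is largest. This is their Theorem 6, the continuous form of their Theorem 3. Their Theorems 7 and 8 add a third choice which works both of two mines. The rule can then fail, and one boundary of the solution is left undetermined.

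Gittins's index theory [3] greatly extends the case of separate mines, but it requires that working one mine leave the others unchanged. For overlapping choices in discrete time there are the counterexample of Karlin and Shapiro [4] and Bistrickas's solution for two mines and two choices [5]. Karakul and Parlar [6] reconsider the continuous two-mine process without mixing. We know of no earlier structure theorem for (1.1) with general $n$ and $m$.

With three or more mines the state need not move monotonically across a row of sectors, and many choices may be mixed at once. Switching times could therefore accumulate, as they do in Fuller's problem [7] and in open sets of control systems of high dimension [8]. The general results on control-affine systems in [9] limit the complexity of such accumulation, but do not exclude it.

Our principal result, Theorem 1, excludes it for (1.1). It holds for all $n,m,T$ and all rates, without any assumption of general position, provided $u\in C^2$ and $u'>0$. The proof reduces the question to a vector-valued obstacle problem in one variable. It borrows two devices from the theory of free boundaries: Weiss's monotonicity formula [10] and the nondegeneracy argument (see [11]). Savin and Yu [12] use a formula of Weiss's type for the related problem of several membranes.

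We then take $T=\infty$ and $u(R)=R$. If the game with matrix $(r_{ij}/q_i)$ has a unique solution, there is a last phase, and its mixture tends to that solution (Theorem 2). For two mines and any $m$ we find all the decision regions, including the boundary left undetermined in [1] (Theorem 3). We characterize the rates for which the ratio rule is optimal (Theorem 4). Finally we compare the continuous process with the discrete functional equation (Theorem 5).

## §2. Mathematical Formulation.

Throughout, $x_j^0>0$, $q_i>0$, the $r_{ij}\ge0$ are not all zero, and $0<T\le\infty$. The utility $u$ is $C^2$ with $u'>0$ on $[0,\sum x_j^0]$. Policies are measurable. We write $x\circ y$ for the coordinatewise product, $|x|$ for Euclidean length, and $\|x\|=\sum x_j$ for $x\ge0$.

We use $s$ as the clock. It runs up to $S=s(T)$, which is finite exactly when $T$ is. Set

$$a_i=(a_{ij})_j=(r_{ij}/q_i)_j,\qquad \theta_i=\frac{q_i\phi_i}{\sum_kq_k\phi_k},\qquad a(s)=\sum_i\theta_ia_i .$$

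Then

$$x'=-a\circ x,\qquad D_i(x)=\langle a_i,x\rangle,\qquad J=\int_0^Se^{-s}\,du(R). \tag{2.1}$$

We call $x(s)$ the *path*. Let $\Gamma$ be the convex hull of the $a_i$. If $T=\infty$, every measurable $a(s)\in\Gamma$ comes from a policy.

An interval is a **phase with set $I$** if, almost everywhere on it, only choices in $I$ are used, and the ratios $D_i(x)$, $i\in I$, are equal throughout it. A single choice used alone is the simplest example.

Let $E_I$ be the span of the differences $a_i-a_k$ with $i,k\in I$, and let $\Pi$ be the orthogonal projection on $E_I$. For $x>0$, let $c_I(x)$ minimize $\sum_jx_jc_j^2$ over the affine hull of the $a_i$, $i\in I$. It is the only point of that hull satisfying $\Pi(x\circ c)=0$, and it is a rational function of $x$.

**Lemma 1.** *In a phase with set $I$ we have $a=c_I(x)$ almost everywhere, so the path solves the analytic system*

$$x'=-c_I(x)\circ x. \tag{2.2}$$

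*Along any solution of (2.2), $\Pi x$ is constant.*

*Proof:* Equality of the ratios means $\Pi x=0$. Differentiation gives $\Pi(x\circ a)=0$, whence $a=c_I(x)$. The last assertion follows from $\Pi(x\circ c_I(x))=0$. ∎

## §3. Existence and the Variational Conditions.

Define

$$g=e^{-s}u'(R),\qquad P(s)=\int_s^Sg\,x\,ds'+g(S)x(S),\qquad V(s)=\int_s^Sg\,dR, \tag{3.1}$$

where the term at $S$ is omitted if $S=\infty$. The next lemma is the maximum principle, obtained by the variation used in [1, §15].

**Lemma 2.** *An optimal policy exists. For each optimal policy there is a constant $\eta$, zero if $T=\infty$ and positive otherwise, such that*

$$\langle a_i,P(s)\rangle-\eta/q_i\le V(s)\qquad\text{for all }i,s. \tag{3.2}$$

*Equality holds for almost every $s$ at which $\theta_i(s)>0$.*

*Proof:* The policies form a weak-* compact set. Weak-* convergence of $\phi$ gives locally uniform convergence of $x(t)$ and $s(t)$. The integrand of (1.2) is linear in $\phi$, with coefficients continuous in $(x,s)$, and it decays exponentially. So $J$ is continuous and attains its maximum.

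Replace an optimal $\phi$ by $\phi+\varepsilon\beta$, where $\phi+\beta$ is a policy and $\beta$ has bounded support. With $B_i=\int_0^t\beta_i$, the first variations of $s$ and $R$ are

$$\delta s=\sum q_iB_i,\qquad \delta R=\sum q_iB_i\langle a_i,x\rangle .$$

An integration by parts, followed by an interchange of integrals, gives

$$\delta J=-\int g\,\delta s\,dR+\int g\,\delta R\,ds+(g\,\delta R)\big|_{t=T}=\int_0^T\sum_i\beta_iK_i\,dt,$$

where $K_i=q_i(\langle a_i,P\rangle-V)$. Hence almost everywhere only choices maximizing $K_i$ are used.

Put $\eta(s)=\max_iK_i$. This function is Lipschitz, and almost everywhere its derivative equals that of each maximizing $K_i$. Since $K_i'=q_ig\langle a-a_i,x\rangle$, we have

$$\eta'\sum\theta_i/q_i=\sum\theta_iK_i'/q_i=0 .$$

Thus $\eta$ is constant. Letting $s\to S$ gives its sign. ∎

For linear utility and infinite time the condition is also sufficient. The reason is the convexity of exponential depletion, familiar from search theory [13]. Write

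$$w=e^{-s}x,\qquad h(y)=\max_i\langle a_i,y\rangle,\qquad z(s)=\int_0^sa .$$

**Lemma 3.** *Let $T=\infty$ and $u(R)=R$, so that $P=\int_s^\infty w$. A path is optimal if and only if $\langle a,P\rangle=h(P)$ almost everywhere. The optimal path is unique, its $P(0)$ is continuous in $x^0$, and along it*

$$h(P)=\int_s^\infty\langle a,w\rangle\,ds'=\|w\|-\|P\|. \tag{3.3}$$

*Proof:* Necessity and the first equality in (3.3) follow from Lemma 2. The second equality follows from $\|w\|'=-\|w\|-\langle a,w\rangle$.

We have $J=\|x^0\|-\int_0^\infty\|w\|$ and $w_j=x_j^0e^{-s-z_j}$. Suppose a path satisfies the condition. For any different path, marked by a tilde, strict convexity gives

$$\int_0^\infty(\|\tilde w\|-\|w\|)>\int_0^\infty\langle w,z-\tilde z\rangle=\int_0^\infty\langle P,a-\tilde a\rangle\ge0 .$$

This proves sufficiency and uniqueness.

The functions $z$ are uniformly Lipschitz, and a locally uniform limit of optimal paths is optimal. Uniqueness therefore gives continuity in $x^0$. ∎

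## §4. An Auxiliary System.

Let $Q$ be a convex polytope, of any dimension, in a finite-dimensional Euclidean space $E$, and put $h_Q(y)=\max_{b\in Q}\langle b,y\rangle$. On an interval $0\le\tau\le\varepsilon$ consider

$$(Ap')'=\tau^k(a-c),\qquad a\in Q,\qquad\langle a,p\rangle=h_Q(p)\quad\text{a.e.},\qquad p(0)=p'(0)=0. \tag{4.1}$$

The hypotheses are as follows:

- $k\ge0$ is an integer;
- $A(\tau)$ is a symmetric, positive definite operator on $E$, Lipschitz in $\tau$;
- $c(\tau)\in E$ is analytic at $0$;
- $a$ is measurable, and $p$ has a Lipschitz derivative.

Our aim is to show that $p$ either vanishes near $0$ or approaches $0$ in a definite direction. We may decrease $\varepsilon$ freely.

Put $L=A(0)^{-1/2}$. Replacing $p,A,a,c,Q$ by $L^{-1}p,LAL,La,Lc,LQ$ preserves (4.1). So does translating $a,c,Q$ by a common vector. We may thus *normalize* the system so that $A(0)$ is the identity and $c(0)=0$. Integration of (4.1) then gives

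$$p'=O(\tau^{k+1}),\qquad p''=\tau^k(a+O(\tau)). \tag{4.2}$$

We shall use two facts about $d=h_Q(p)$:

$$d'=\langle a,p'\rangle\ \text{ a.e.},\qquad d''\ge\langle a,p''\rangle\ \text{ as distributions}. \tag{4.3}$$

They require only that $p'$ be Lipschitz and that $a$ maximize $\langle\cdot,p\rangle$ over $Q$. Indeed, for almost every $\tau$,

$$d(\tau+\sigma)-d(\tau)\ge\langle a(\tau),p(\tau+\sigma)-p(\tau)\rangle$$

for both signs of $\sigma$. This gives the first fact. For the second, add the inequalities for $\pm\sigma$, divide by $\sigma^2$, integrate against a nonnegative test function, and let $\sigma\to0$.

In Lemmas 4–6 the system is normalized and $l=k+2$.

**Lemma 4.** *The limit of $p(\tau)/\tau^l$ as $\tau\to0$ exists. If it is zero, then $0\in Q$.*

*Proof:* Put $\tau=e^\zeta$ and $y=p/\tau^l$, and let dots denote derivatives in $\zeta$. By (4.2),

$$\ddot y+(2l-1)\dot y+l(l-1)y=a+O(e^\zeta), \tag{4.4}$$

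and $y,\dot y,\ddot y$ are bounded as $\zeta\to-\infty$. Also $\langle a,y\rangle=h_Q(y)$. The function

$$W=\tfrac12|\dot y|^2+\tfrac12l(l-1)|y|^2-h_Q(y)$$

is bounded, and (4.3) and (4.4) give

$$\dot W=-(2l-1)|\dot y|^2+O(e^\zeta).$$

Hence $|\dot y|^2$ is integrable at $-\infty$. Since $\dot y$ is Lipschitz, $\dot y\to0$.

Suppose $y(\zeta_\nu)\to y^*$ with $\zeta_\nu\to-\infty$. Then $y\to y^*$ uniformly on $[\zeta_\nu-1,\zeta_\nu]$. Averaging (4.4) over these intervals shows that the averages of $a$ tend to $b=l(l-1)y^*$, so $b\in Q$. Averaging $\langle a,y\rangle=h_Q(y)$ gives $\langle b,b\rangle=h_Q(b)$.

Thus $b$ lies in the face of $Q$ on which $\langle\cdot,b\rangle$ is largest, and is perpendicular to that face. It is therefore the point of the affine hull of that face nearest the origin. There are finitely many faces, counting $Q$ itself, so $y$ has finitely many limit points. The limit set of a bounded continuous curve is connected, so $y$ converges. If $y^*=0$, then $0=b\in Q$. ∎

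**Lemma 5.** *If the limit in Lemma 4 is zero, then $h_Q(p)=0$ for small $\tau$.*

*Proof:* Since $0\in Q$, the function $d=h_Q(p)$ is nonnegative. It is also $o(\tau^l)$.

Where $d>0$, the point $a$ lies in a face of $Q$ not containing $0$. Hence $|a|\ge\gamma$ there, for a constant $\gamma>0$. For small $\varepsilon$, (4.2) and (4.3) give

$$d''\ge\tfrac12\gamma^2\tau^k\qquad\text{on }\{0<\tau<\varepsilon:\ d(\tau)>0\}.$$

No component of this set can have $d=0$ at both ends, since $d$ is convex on it.

Nor can the set be all of $(0,\varepsilon)$. In that case $d-\gamma^2\tau^l/(2l(l-1))$ would be convex and $o(\tau)$, hence nonnegative, contrary to $d=o(\tau^l)$.

The set is therefore empty or of the form $(\alpha,\varepsilon)$ with $\alpha>0$. ∎

**Lemma 6.** *Suppose $0\in Q$ and $h_Q(p)=0$ for small $\tau$. Then either $p$ vanishes near $0$, or it solves another system (4.1), with the same $E$ and $A$, in which $c(0)$ is not a vertex of the polytope.*

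*Proof:* For each vertex $b$ of $Q$, the first two derivatives of $\langle b,p\rangle$ vanish almost everywhere on its zero set. The point $a$ is a convex combination of vertices with $\langle b,p\rangle=0$. Hence

$$\langle a,p'\rangle=\langle a,p''\rangle=0\quad\text{a.e.} \tag{4.5}$$

It follows that

$$\langle Ap',p'\rangle'=-2\tau^k\langle c,p'\rangle-\langle A'p',p'\rangle,$$

and Gronwall's inequality yields

$$|p'(\tau)|\le C\int_0^\tau\sigma^k|c(\sigma)|\,d\sigma .$$

If $c$ vanishes identically, so does $p$.

Otherwise $c=\tau^j\tilde c$, where $j\ge1$, $\tilde c$ is analytic and $\tilde c(0)\ne0$. Then $p'=O(\tau^{k+j+1})$. Substituting $p''=A^{-1}[\tau^k(a-c)-A'p']$ in (4.5) gives

$$\langle a,A^{-1}a\rangle\le C|a|\tau^j .$$

So $\tilde a=a/\tau^j$ is bounded. It lies in the cone $\mathcal C$ generated by $Q$.

Because $Q$ is a polytope, it contains a neighborhood of $0$ in $\mathcal C$. Choose a dilate $\tilde Q$ of $Q$ which contains $\tilde a(\tau)$ for almost all small $\tau$, and which also contains $2\tilde c(0)$ if $\tilde c(0)\in\mathcal C$. Then

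$$(Ap')'=\tau^{k+j}(\tilde a-\tilde c),\qquad\langle\tilde a,p\rangle=0=h_{\tilde Q}(p).$$

Finally, $\tilde c(0)$ is either outside $\tilde Q$ or midway between the points $0$ and $2\tilde c(0)$ of $\tilde Q$. It is not a vertex. ∎

**Lemma 7.** *For any solution of (4.1), either $p$ vanishes near $0$, or $p(\tau)/\tau^l$ has a nonzero limit for some integer $l\ge2$.*

*Proof:* We use induction on $\dim E$, the case of dimension zero being trivial. The conclusion is unaffected by normalization.

Normalize and apply Lemma 4. If the limit is nonzero we have finished. Otherwise Lemmas 5 and 6 either show that $p$ vanishes near $0$, or supply a new system in which $c(0)$ is not a vertex.

Normalize the new system, which requires only a translation, and apply Lemma 4 again. If the limit is again zero, then $0\in Q$ and $h_Q(p)=0$ near $0$. But now $0$ is not a vertex, so $Q$ contains a pair $\pm e$ with $e\ne0$. Hence $\langle e,p\rangle=0$ near $0$.

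Let $\Pi_1$ be the orthogonal projection on $E_1=e^\perp$. As a curve in $E_1$, $p$ solves (4.1) with the data

$$\Pi_1A|_{E_1},\qquad\Pi_1a,\qquad\Pi_1c,\qquad\Pi_1Q .$$

These satisfy all the hypotheses, and the induction applies. ∎

## §5. The Number of Phases.

**Theorem 1.** *Under the assumptions of §2, for any $n$, $m$ and $T$, every optimal policy divides each bounded interval of time into finitely many phases. In particular, if $T<\infty$, the whole process consists of finitely many phases.*

*On each phase the path solves (2.2). The same path is produced by an optimal policy that is piecewise analytic in $t$, with finitely many pieces in each bounded interval.*

*Proof:* Fix a finite $s_0\in[0,S]$ and one side of it. Write $s=s_0+\sigma\tau$, with $\sigma=\pm1$ and $\tau\ge0$. We show that a short interval on this side is a phase.

Let $I$ consist of the choices used on a set of positive measure in every interval $0<\tau<\varepsilon$. For small $\varepsilon$, no others are used there. With $\Pi$ the projection on $E=E_I$, put

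$$p(\tau)=\Pi\big(P(s)-P(s_0)\big),\qquad\text{so that}\qquad p'=-\sigma g\,\Pi x. \tag{5.1}$$

By continuity, (3.2) is an equality at $s_0$ for every $i\in I$. Subtract these equalities from (3.2) at $s$. We find that, almost everywhere, the choices in use maximize $\langle a_i,p(\tau)\rangle$ over $i\in I$. Consequently

$$p(\tau)/\tau^l\ \text{ cannot have a nonzero limit, for any }l\ge1. \tag{5.2}$$

Indeed, such a limit $y$ would lie in $E$, so the numbers $\langle a_i,y\rangle$, $i\in I$, would not all be equal. A choice for which this number is smallest would be unused for small $\tau$, contrary to the definition of $I$.

Taking $l=1$ in (5.2) gives $p'(0)=0$, that is, $\Pi x(s_0)=0$.

Let $\bar x$ solve (2.2) near $s_0$, with $\bar x(s_0)=x(s_0)$. This curve need not be attainable by a policy. It is analytic, and $\Pi\bar x=0$ by Lemma 1. Regarding everything as a function of $\tau$, set

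$$c=c_I(\bar x),\qquad\delta(\tau)=\int_0^\tau(a-c)\in E .$$

Then $x_j=\bar x_je^{-\sigma\delta_j}$. Thus $x-\bar x=-\sigma\,b\circ\delta$, where the functions

$$b_j=\bar x_j\int_0^1e^{-\sigma\alpha\delta_j}\,d\alpha$$

are positive and Lipschitz. By (5.1),

$$p'=g\,\Pi(b\circ\delta)=M\delta,$$

where $M(\tau)$ is the operator $e\mapsto g\,\Pi(b\circ e)$ on $E$. It is symmetric and positive definite. It is Lipschitz in $\tau$ because $u\in C^2$. With $A=M^{-1}$ we obtain

$$(Ap')'=a-c .$$

Translate $a$, $c$ and the convex hull of the $a_i$, $i\in I$, by the negative of one of these $a_i$, so that they lie in $E$. We then have a system (4.1) with $k=0$. Lemma 7 and (5.2) force $p=0$ near $0$. By (5.1), $\Pi x=0$ there, and the interval is a phase.

Each $s_0$ now has a relative neighborhood covered by at most two phases. Compactness gives the first assertion, and Lemma 1 gives (2.2).

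It remains to choose the policy. On a compact phase, $a=c_I(x)$ is analytic. Triangulate the convex hull of the $a_i$, $i\in I$, using these points as vertices. An affine function of $a(s)$ either vanishes identically or has finitely many zeros. So the phase splits into finitely many intervals, on each of which $a$ stays in one simplex. Take the barycentric coordinates in that simplex as the $\theta_i$. They are analytic.

If $T<\infty$, we must check that this does not alter the elapsed time. Since $p=0$, equality holds in (3.2) throughout the phase for every $i\in I$. Therefore

$$dt/ds=\sum\theta_i/q_i=(\langle a,P\rangle-V)/\eta,$$

which is the same for all representations of $a$ by choices in $I$.

The new policy has the same path, and hence the same $J$. On each piece $dt/ds$ is positive and analytic, so $\phi$ is analytic in $t$. ∎

Breakdown occurs at a finite value of $s$ with probability one. Thus, even when $T=\infty$, only finitely many phases are actually carried out, almost surely.

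## §6. The Last Phase.

In §§6–8 we take $T=\infty$ and, unless otherwise stated, $u(R)=R$.

Consider the zero-sum game in which the maximizer picks a choice $i$, the minimizer picks a mine $j$, and the payoff is $a_{ij}$. Let $v$ be its value. The matrices for which each player has exactly one optimal mixed strategy form an open dense set [14].

**Theorem 2.** *Let $T=\infty$ and $u(R)=R$. Suppose that the optimal strategies $\theta^*$ and $\pi^*$ of the two players are unique. Then, from any $x^0>0$, the optimal path has finitely many phases in all. The set of the last phase is the support $I$ of $\theta^*$, and $\theta(s)\to\theta^*$, apart from a null set of $s$.*

*Proof:* Let $H$ be the support of $\pi^*$, and put $a^*=\sum\theta_i^*a_i$. Every finite zero-sum game has a strictly complementary pair of optimal strategies [15]. By uniqueness, this means that

$$\langle a_i,\pi^*\rangle\begin{cases}=v,&i\in I,\\<v,&i\notin I,\end{cases}\qquad a_j^*\begin{cases}=v,&j\in H,\\>v,&j\notin H.\end{cases} \tag{6.1}$$

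Suppose $\sum_I\gamma_i=0$ and the vector $\sum_I\gamma_ia_i$ vanishes on $H$. Then $\theta^*+\varepsilon\gamma$ is optimal for small $\varepsilon$, so $\gamma=0$. Hence the $a_i$, $i\in I$, are affinely independent, and the form $\sum_j\pi_j^*e_j^2$ is positive definite on $E_I$.

*Convergence.* Put $\beta=1+v$, $\xi=e^{\beta s}w$ and $\pi=e^{\beta s}P$. By (3.3),

$$\xi_j'=(v-a_j)\xi_j,\qquad\pi'=\beta\pi-\xi,\qquad\|\xi\|=\|\pi\|+h(\pi),$$

where $a_j$ here denotes the $j$th coordinate of $a(s)$. Consequently

$$\|\pi\|'=v\|\pi\|-h(\pi)\le0 .$$

So $\pi$, $\xi$ and their derivatives are bounded. The nonnegative function $h(\pi)-v\|\pi\|$ is integrable and Lipschitz, and therefore tends to zero.

The function $\sum\pi_j^*\log\xi_j$ has derivative $v-\langle a,\pi^*\rangle\ge0$. So $\|\xi\|$, and with it $\|\pi\|$, is bounded away from zero. Thus $\|\pi\|\to\kappa>0$.

Every limit point of $\pi/\|\pi\|$ is optimal for the minimizer, whence $\pi\to\kappa\pi^*$. Since $\pi'$ is Lipschitz, $\pi'\to0$, and $\xi\to\beta\kappa\pi^*$. By (6.1) and Lemma 3, only choices in $I$ are used for large $s$.

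*Arrival in finite time.* Set

$$d(s)=\max_{i\in I}\langle a_i-a^*,P\rangle\ge0 .$$

By (6.1), $d=o(e^{-\beta s})$. Write $e=a(s)-a^*$, and note that $P_j''=(1+a_j)w_j$. For large $s$,

$$e^{\beta s}\langle e,P''\rangle=\sum_j\xi_je_j^2+\sum_j\xi_j(1+a_j^*)e_j=\beta\kappa\sum_j\pi_j^*e_j^2+o(1). \tag{6.2}$$

The last step uses $\xi_j(1+a_j^*)\to\beta^2\kappa\pi_j^*$ and $\langle e,\pi^*\rangle=0$.

Where $d>0$, the point $a$ lies in a face of the simplex spanned by the $a_i$, $i\in I$, which does not contain $a^*$. So $|e|$ is bounded below there. By (4.3) and (6.2), there are $s_1$ and $\gamma_1>0$ such that

$$d''\ge\gamma_1e^{-\beta s}\qquad\text{on }\{s>s_1:\ d(s)>0\}.$$

No component of this set has $d=0$ at both ends. No component is unbounded either. On an unbounded component, $d-\gamma_1\beta^{-2}e^{-\beta s}$ would be convex and tend to zero. It would then be nonnegative, contrary to $d=o(e^{-\beta s})$. Hence $d=0$ for large $s$.

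Since $\theta_i^*>0$ on $I$, the numbers $\langle a_i,P\rangle$, $i\in I$, are then equal. Differentiating once shows that we are in a phase with set $I$. Differentiating again gives $\langle e,P''\rangle=0$. Now (6.2) yields $e\to0$, and affine independence yields $\theta\to\theta^*$. Theorem 1 accounts for the preceding bounded interval. ∎

## §7. The Solution for Two Mines.

Let $n=2$. Call a vertex of $\Gamma$ *efficient* if it is the only maximizer of $\langle\cdot,y\rangle$ over $\Gamma$ for some $y>0$. Number the efficient vertices $a_1,\dots,a_k$ so that $a_{i1}$ decreases and $a_{i2}$ increases. They form a polygonal line, whose $i$th edge joins $a_i$ to $a_{i+1}$. Put

$$\mu_i=\frac{a_{i1}-a_{i+1,1}}{a_{i+1,2}-a_{i2}}\quad(1\le i<k),\qquad\mu_0=0,\qquad\mu_k=\infty,\qquad\Delta_i=a_{i1}-a_{i2}.$$

The point $a_i$ maximizes $\langle\cdot,P\rangle$ over $\Gamma$ exactly when $\mu_{i-1}\le P_2/P_1\le\mu_i$.

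Let $a^*$ be the point where the polygonal line meets the diagonal. If there is none, take $a^*=a_k$ when all $\Delta_i>0$, and $a^*=a_1$ when all $\Delta_i<0$.

We attach to each edge a slope $\lambda_i$ and a vector $\omega^i$. For an edge containing $a^*$, set

$$\omega^i_j=\frac1{1+a_j^*},\qquad\lambda_i=\mu_i\,\omega_1^i/\omega_2^i. \tag{7.1}$$

Suppose edge $i\ge2$ has been treated and $a_i$ strictly precedes $a^*$, so that $\Delta_i>0$. Define

$$\omega_j(\tau)=\frac1{1+a_{ij}}+\Big(\omega^i_j-\frac1{1+a_{ij}}\Big)e^{-(1+a_{ij})\tau},\qquad\lambda(\tau)=\lambda_ie^{-\Delta_i\tau}. \tag{7.2}$$

Let $\tau_i>0$ solve

$$\lambda(\tau)\,\omega_2(\tau)=\mu_{i-1}\,\omega_1(\tau), \tag{7.3}$$

and put $\lambda_{i-1}=\lambda(\tau_i)$ and $\omega^{i-1}=\omega(\tau_i)$. The edges beyond $a^*$ are treated in the same way, with the mines interchanged. Finally, $\lambda_0=0$ and $\lambda_k=\infty$.

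**Theorem 3.** *Let $n=2$, $T=\infty$ and $u(R)=R$, with $m$ arbitrary. Each equation (7.3) has exactly one positive root. The optimal path is obtained by using choice $i$ in the sector*

$$\lambda_{i-1}<x_2/x_1<\lambda_i .$$

*On the ray $x_2/x_1=\lambda_i$, use the point of edge $i$ nearest to $a^*$ along the polygonal line. Thus there are exactly $k\le m$ decision sectors.*

*Proof:* Along a path write

$$\lambda=x_2/x_1,\qquad\mu=P_2/P_1,\qquad\omega_j=P_j/w_j,$$

so that $\mu=\lambda\omega_2/\omega_1$. We construct the paths backward and verify the condition of Lemma 3.

If $a^*$ is used forever, then $\omega_j=1/(1+a_j^*)$. Suppose $a^*$ is on the diagonal. Then $\mu=\lambda$ is constant, and the condition holds on the ray or closed sector assigned to $a^*$. Suppose instead that $a^*=a_k$ with $\Delta_k>0$. Then $\mu$ increases, and (7.1) shows that the condition holds for $\lambda\ge\lambda_{k-1}$. The remaining case is symmetric.

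Now go backward from the ray $\lambda_i$, using a choice $i$ that strictly precedes $a^*$. We have

$$\omega_j'=(1+a_{ij})\omega_j-1,\qquad\lambda'=\Delta_i\lambda,$$

so the values at an $s$-distance $\tau$ before the ray are given by (7.2).

At such a point, $\lambda$ is strictly increasing at first and nondecreasing thereafter. Since

$$\mu=\int_s^\infty\lambda w_1\Big/\int_s^\infty w_1,$$

we have $\mu>\lambda$. Therefore $\mu'=(\mu-\lambda)w_1/P_1>0$.

As $\tau$ increases, $\mu$ thus decreases strictly from $\mu_i$. By (7.2) it tends to zero. For $i\ge2$ it reaches $\mu_{i-1}$ exactly once, at the root of (7.3), and until then choice $i$ satisfies the condition of Lemma 3. For $i=1$ the condition holds for all $\tau$. Induction and symmetry complete the proof. ∎

In the situation of Theorem 7 of [1], the efficient choices are $A,C,B$, in that order, and $a^*$ lies inside the edge $CB$. The boundary $L$ left undetermined there is the ray $x_2/x_1=\lambda_1$. It is given by the single equation (7.3) with $i=2$.

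## §8. The Scope of the Ratio Rule.

Let $G(x)$ be the set of choices maximizing $D_i(x)$. Let $F(x)$ be the convex hull of the corresponding $a_i$, a face of $\Gamma$. A path obeys the ratio rule if $a(s)\in F(x(s))$ almost everywhere.

**Theorem 4.** *Let $T=\infty$, with $n$ and $m$ arbitrary. The following are equivalent.*

(a) *For $u(R)=R$ and every $x^0>0$, the optimal path obeys the ratio rule.*

(b) *For every $x>0$, the point $c_{G(x)}(x)$ lies in $F(x)$.*

(c) *From every $x^0>0$, some path minimizes $\|x(s)\|$ for all $s$ simultaneously.*

*When these hold, the path in (a) has at most $m$ phases and is optimal for every nondecreasing utility.*

*Proof:* Assume (a). Let $b$ be a vertex of $F(x^0)$, and choose positive $x^\nu\to x^0$ with $F(x^\nu)=\{b\}$. The optimal path from $x^\nu$ begins with $a=b$, so it satisfies $\langle b,P(0)\rangle=h(P(0))$. By Lemma 3, the same holds for the path from $x^0$. Then (3.3) and (a) give

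$$0=h(P(0))-\langle b,P(0)\rangle=\int_0^\infty e^{-s}\big(h(x)-\langle b,x\rangle\big)\,ds .$$

The integrand is continuous and nonnegative, so it vanishes. Thus every choice in $I=G(x^0)$ keeps the largest ratio forever.

For small $s$ no other choice has the largest ratio. We are therefore in a phase with set $I$, and $c_I(x(s))=a(s)\in F(x^0)$. Letting $s\to0$ proves (b).

Assume (b). Follow (2.2) with $I=G(x^0)$. The ratios in $I$ remain equal, and (b) makes the motion admissible until another ratio catches up with them. If that happens, enlarge $I$ to the new $G(x)$ and continue. There are at most $m$ stages, and $G(x(s))$ never decreases.

Hence $z(s)$ maximizes $\langle x(s),\cdot\rangle$ over $s\Gamma$. For any other path, convexity gives

$$\|\tilde x(s)\|-\|x(s)\|\ge\langle x(s),z(s)-\tilde z(s)\rangle\ge0 .$$

This proves (c). The expected utility is $\int_0^\infty e^{-s}u(R(s))\,ds$, so this path is optimal for every nondecreasing $u$. By Lemma 3 it is the path in (a), which proves the last assertion.

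Assume (c). The path in question is the optimal path for linear utility. The point $z(s)$ minimizes $\sum x_j^0e^{-z_j}$ over $s\Gamma$, so $\langle x(s),z(s)\rangle=s\,h(x(s))$. It follows that $\langle a(s'),x(s)\rangle=h(x(s))$ for almost every $s'<s$. Letting $s$ decrease to $s'$ through rational values gives (a). ∎

Condition (c) is the counterpart of uniform optimality in search theory [13].

For separate mines, $a_i$ is a positive multiple of the $i$th unit vector. The barycentric coordinates of $c_I(x)$ are then proportional to $1/(x_ia_{ii}^2)$, so (b) holds. This recovers Theorem 6 of [1] and its extension there to nonlinear utility. For two mines, (b) says that every edge of the polygonal line of §7 meets the diagonal.

## §9. The Discrete Equation.

The continuous solution also supplies a policy for the equation

$$f(x)=\max_i\ p_i\big[\langle\rho_i,x\rangle+f(x-\rho_i\circ x)\big],\qquad0<p_i<1,\quad0\le\rho_{ij}<1. \tag{9.1}$$

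Here choice $i$ either removes the fraction $\rho_{ij}$ from each mine $j$, with probability $p_i$, or ends the process with no further gain. The function $f$ is the maximum expected yield.

**Theorem 5.** *Let $f_c$ be the maximum of $J$ for $T=\infty$ and $u(R)=R$, with $q_i=-\log p_i$ and $r_{ij}=-\log(1-\rho_{ij})$. Then*

$$p_1p_2\cdots p_m\,f_c(x)\le f(x)\le f_c(x).$$

*Proof:* A discrete policy is a sequence of choices. Its expected yield is $\int_0^\infty e^{-s}R_d(s)\,ds$, where $R_d(s)$ is the gold from the longest initial segment whose $q_i$ sum to at most $s$.

Running each of these choices continuously for unit time gives the same depletion and survival probability, and delivers the gold no later. Hence $f\le f_c$.

Conversely, take an optimal continuous policy and put $U_i(t)=\int_0^t\phi_i$. Give the $\nu$th discrete use of choice $i$ the label $\inf\{t:U_i(t)>\nu-1\}$. Carry out the uses with finite labels in the order of their labels.

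Those with labels less than $t$ include choice $i$ exactly $\lceil U_i(t)\rceil$ times. They remove at least as much gold as the continuous policy has removed by time $t$. Their $q_i$ sum to at most $s(t)+\sum q_i$. Thus

$$R_d\Big(s+\sum q_i\Big)\ge R(s),$$

and integration gives $f\ge e^{-\sum q_i}f_c$. ∎

## §10. General Remarks.

For linear utility and infinite time, Lemma 3 shows that the correct rule compares the numbers $D_i(P)$, where $P$ is the discounted future content of the mines. The ratio rule compares the numbers $D_i(x)$.

Theorem 1 shows how much of the ratio rule survives in general. The choices mixed in a phase have equal ratios, although these need not be the largest. Their combined depletion rate $c_I(x)$ depends on neither the utility nor the horizon. The utility and the horizon affect only which phases occur and when they end.

Two questions remain open. For $n\ge3$ we have no general bound on the number of phases in terms of $n$ and $m$. Also, when $T=\infty$, we have proved that the total number is finite only in the cases covered by Theorems 2–4. In the remaining cases Theorem 1 allows the changes of phase to accumulate only at infinity, and we do not know whether they can do so.

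## BIBLIOGRAPHY

1. Bellman, R., and S. Lehman. "A Functional Equation in the Theory of Dynamic Programming and Its Generalizations," RAND Paper P-433, 1953.
2. Bellman, R. *Dynamic Programming*, Princeton University Press, 1957.
3. Gittins, J. C. "Bandit Processes and Dynamic Allocation Indices," *J. Roy. Statist. Soc. B*, 41 (1979), pp. 148–177.
4. Karlin, S., and H. N. Shapiro. "Decision Processes and Functional Equations," RAND Research Memorandum 933, 1952.
5. Bistrickas, V. "An Infinite-Stage Dichotomous Decision Process of Dynamic Programming" (in Russian), *Lietuvos Matematikos Rinkinys*, 10 (1970).
6. Karakul, M., and M. Parlar. "Optimal Switchover Times between Two Activities Utilizing the Same Resource," *Naval Res. Logist.*, 49 (2002), pp. 186–203.
7. Fuller, A. T. "Study of an Optimum Non-linear Control System," *J. Electronics and Control*, 15 (1963), pp. 63–71.
8. Kupka, I. "The Ubiquity of Fuller's Phenomenon," in *Nonlinear Controllability and Optimal Control*, Dekker, 1990, pp. 313–350.
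9. Boarotto, F., and M. Sigalotti. "Time-Optimal Trajectories of Generic Control-Affine Systems Have at Worst Iterated Fuller Singularities," arXiv:1705.10055.
10. Weiss, G. S. "A Homogeneity Improvement Approach to the Obstacle Problem," *Invent. Math.*, 138 (1999), pp. 23–50.
11. Caffarelli, L. A. "The Obstacle Problem Revisited," *J. Fourier Anal. Appl.*, 4 (1998), pp. 383–402.
12. Savin, O., and H. Yu. "On the Multiple Membranes Problem," arXiv:1801.05523.
13. Stone, L. D. *Theory of Optimal Search*, Academic Press, 1975.
14. Bohnenblust, H. F., S. Karlin, and L. S. Shapley. "Solutions of Discrete, Two-Person Games," *Ann. of Math. Studies*, 24 (1950), pp. 51–72.
15. Goldman, A. J., and A. W. Tucker. "Theory of Linear Programming," *Ann. of Math. Studies*, 38 (1956), pp. 53–97.
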